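# Optimal scaling for Random walk Metropolis on general globally constrained target densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Random walk Metropolis (RWM) algorithm for a product density restricted by finitely many additive constraints. For the spherical constraint, Neal and Roberts obtained a diffusion limit and the optimal acceptance rate 0.234 for uniform and centred Gaussian densities, and left general densities open. We prove a Langevin limit, with an explicit speed, for general densities and constraints. The smoothness required of the density is finite Fisher information after exponential tilting, and for the sphere this is also necessary. The optimal acceptance rate never exceeds 0.234. Under a binding spherical constraint it equals 0.234 only in the uniform and centred Gaussian cases, and every value in $(0,0.234]$ occurs. Tuning to any fixed acceptance rate can be arbitrarily inefficient, whereas for a single constraint an explicit scaling is always at least 95.7% efficient.

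*AMS subject classification.* Primary 60F05; secondary 65C05.

*Keywords:* Random walk Metropolis algorithm, optimal scaling, constrained distributions, exponential tilting, averaging.

## 1 Introduction

The performance of the RWM algorithm depends on the variance of its proposal. For smooth iid product targets in dimension $d$ and proposal variance $l^2/d$, Roberts *et al.* (1997) showed that each component converges to a Langevin diffusion. Maximising the speed of this diffusion gives the familiar advice:

$$\text{choose } l \text{ so that a proportion } 0.234 \text{ of proposals is accepted.}\tag{1.1}$$

Neal and Roberts (2008) asked what happens when $\prod_i f(x_i)$ is restricted to the ball $\sum_i x_i^2\le d$. Their Theorems 3.5 and 4.2 give a diffusion limit, and justify (1.1), when $f$ is constant or is the $N(0,\lambda)$ density with $\lambda>1$. In these cases acceptance depends only on the radius. They deferred the critical case $\lambda=1$ and studied other $f$ by simulation. They observed an optimal rate of about 0.182 for $N(2,1)$, and suggested that (1.1) holds when the modes of $f$ lie in $(-1,1)$.

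To our knowledge, later work has not settled the problem. Durmus *et al.* (2017) and Zanella *et al.* (2017) weaken the smoothness needed for product targets. Yang *et al.* (2020) allow dependence, but require a smooth log-density. Neal *et al.* (2012) treat products of discontinuous densities. Sherlock and Roberts (2009) and Sherlock (2013) study the mean squared jump, respectively under elliptical symmetry and under criteria that yield 0.234. Shkeir and Grafke (2026) analyse different algorithms, which move on the surface of a sphere. For unconstrained targets, Bédard (2008) and Beskos *et al.* (2018) show that rapidly mixing directions can change the limit.

We solve the problem for general $f$ and any fixed number of additive constraints, including critical ones. The limit is the Langevin diffusion of an exponential tilt of $f$, and its acceptance rate is given by (3.3). From this formula we determine exactly when (1.1) is optimal. The answer is not governed by the location of the modes.

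Averaging over a fast radial variable is the idea of Neal and Roberts (2008). We combine it with the forward–backward martingale decomposition of Lyons and Zheng (1988), which lets us discard moves close to the boundary. As a result the discontinuity never has to be differentiated.

Section 2 describes the targets. Section 3 proves the diffusion limit (Theorem 3.5), and Section 4 optimises its speed (Theorems 4.1 and 4.2). Section 5 returns to the sphere and shows that the results are sharp. Section 6 is a summary.

## 2 Target densities

Let $f:\mathbb R\to[0,\infty)$ and $h_1,\dots,h_k:\mathbb R\to\mathbb R$ be measurable. Consider

$$\pi_d(\mathbf x)\propto \prod_{i=1}^d f(x_i)\;1_{\{\mathbf B(\mathbf x)\ge0\}},\qquad \mathbf B(\mathbf x)=\Big(\sum_{i=1}^d h_j(x_i)\Big)_{1\le j\le k},\tag{2.1}$$

where the inequality is componentwise. The sphere is the case $k=1$, $h_1(x)=(1-x^2)/2$. We make three assumptions.

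**(A1)** There are $\theta_1,\dots,\theta_k\ge0$ and a probability density $p\propto f\exp(\sum_{j=1}^k\theta_jh_j)$ such that $h_j\in L^1(p)$, $\mathbb E_p[h_j]\ge0$ and $\theta_j\mathbb E_p[h_j]=0$ for each $j$.

Call constraint $j$ *tight* if $\mathbb E_p[h_j]=0$, and *binding* if $\theta_j>0$. As part of (A1) we require $h_j\in L^2(p)$ for tight $j$. This last requirement is waived if $k=1$, $\theta_1=0$ and $h_1$ is bounded above.

**(A2)** The density $p$ has finite Fisher information, that is, $\sqrt p\in H^1(\mathbb R)$.

We take $p$ to be continuous, changing $f$ on a null set if necessary. Then $p$ is bounded and $O=\{p>0\}$ is open.

**(A3)** Each $h_j$ is locally absolutely continuous on $O$, with $h_j'\in L^2(p)$. The derivatives of the tight constraints are linearly independent in $L^2(p)$.

Put $g=\log p$, $h_0=\log f$, $\theta_0=1$ and $\boldsymbol\theta=(\theta_0,\dots,\theta_k)$. Then $g'=\sum_{j=0}^k\theta_jh_j'$ on $O$. Define

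$$\Gamma_{ij}=\mathbb E_p[h_i'h_j']\quad(0\le i,j\le k),\qquad I=\mathbb E_p[(g')^2]=\boldsymbol\theta^T\Gamma\boldsymbol\theta\in(0,\infty),$$

and let $\boldsymbol\xi=(\xi_0,\dots,\xi_k)\sim N(0,\Gamma)$. For $\mathbf w=(w_0,\dots,w_k)$ write $\bar{\mathbf w}=(w_1,\dots,w_k)$.

Fix $l>0$ and let $\sigma=l/\sqrt d$. The RWM chain starts from $\mathbf X_0\sim\pi_d$. At time $t$ it proposes $\mathbf Y_t=\mathbf X_t+\sigma\mathbf Z_t$, where the $\mathbf Z_t$ are independent standard normal vectors. Put

$$\mathbf B^d_t=\mathbf B(\mathbf X_t),\qquad W^d_{t,j}=\sum_{i=1}^d\{h_j(Y_{t,i})-h_j(X_{t,i})\}\quad(0\le j\le k).$$

The proposal is accepted with probability $\alpha(\mathbf B_t^d,\mathbf W_t^d)$, where

$$\alpha(\mathbf b,\mathbf w)=1_{\{\mathbf b+\bar{\mathbf w}\ge0\}}(1\wedge e^{w_0}).$$

Let $a_d(l)$ be the mean of this probability. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $c,C$ are positive constants independent of $d$.

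## 3 The diffusion limit

The slack $\mathbf B^d_t$ plays the part of the radius. We study it in Section 3.1 and turn to individual components in Section 3.2.

### 3.1 Slack components

Let $\rho$ be the law on $[0,\infty]^k$ with independent $Exp(\theta_j)$ components, where $Exp(0)$ is the point mass at $\infty$. The first lemma is a form of Gibbs conditioning; compare Diaconis and Freedman (1988) and, for Orlicz balls, Barthe and Wolff (2021).

**Lemma 3.1** *(i) For large $d$, $\pi_d$ is well defined, and any $n\le2d/3$ components of $\mathbf X_0$ have joint density at most $Cp^{\otimes n}$.*

*(ii) For fixed $m$, $(X_{0,1},\dots,X_{0,m})\Rightarrow p^{\otimes m}$. Also $\mathbf B_0^d\Rightarrow\rho$.*

**Proof.** First suppose that all constraints are tight and square integrable, and that the first $\kappa$ are the binding ones. Let $\mathbf S_n$ be a sum of $n$ independent copies of $(h_1(X),\dots,h_k(X))$, with $X\sim p$. Put $v(\mathbf b)=1_{\{\mathbf b\ge0\}}\exp(-\sum_{j\ge1}\theta_jb_j)$. Relative to $p^{\otimes n}$, the first $n$ components of $\mathbf X_0$ have density

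$$\frac{\mathbb E[v(\mathbf b+\mathbf S_{d-n})]}{\mathbb E[v(\mathbf S_d)]},\qquad b_j=\sum_{i\le n}h_j(x_i).\tag{3.1}$$

By (A3), each nontrivial linear combination of $h_1,\dots,h_k$ is continuous and nonconstant on some interval of $O$, so its law is nonlattice. The local limit theorem of Stone (1965) therefore applies. It states that, for each bounded box $A$,

$$n^{k/2}\,\mathbb P(\mathbf S_n\in\mathbf y+A)=|A|\,q(\mathbf y/\sqrt n)+o(1)$$

uniformly in $\mathbf y$, where $q$ is the centred normal density with the covariance of $\mathbf S_1$.

Applied to the first $\kappa$ coordinates alone, the theorem shows that they lie in any given unit cube with probability at most $Cn^{-\kappa/2}$. Since $v$ decays exponentially in these coordinates,

$$\sup_{\mathbf b}\mathbb E[v(\mathbf b+\mathbf S_n)]\le Cn^{-\kappa/2}.$$

Next sum the local limit theorem over unit cubes in the other $k-\kappa$ coordinates. For each fixed $\mathbf b$ this gives the vague convergence

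$$n^{\kappa/2}\,\mathbb P\big((\mathbf b+\mathbf S_n)_{\le\kappa}\in d\mathbf y,\ n^{-1/2}(\mathbf b+\mathbf S_n)_{>\kappa}\in d\mathbf z\big)\to q(0,\mathbf z)\,d\mathbf y\,d\mathbf z.\tag{3.2}$$

Hence $\mathbb E[v(\mathbf S_d)]\ge cd^{-\kappa/2}$, and (i) follows from (3.1).

The cube bound also shows that the laws of $(\mathbf B_0^d)_{\le\kappa}$ are tight. The laws of $\mathbf B_0^d/\sqrt d$ are tight by (i), applied to each half of the sum. So (3.2) implies that $((\mathbf B_0^d)_{\le\kappa},(\mathbf B_0^d)_{>\kappa}/\sqrt d)$ converges to the law with density proportional to $v(\mathbf y,\mathbf z)q(0,\mathbf z)$, and that $d^{\kappa/2}\mathbb E[v(\mathbf S_d)]$ converges to the integral of this function. In particular $\mathbf B_0^d\Rightarrow\rho$. By (3.2) again, (3.1) with $n=m$ has lower limit at least 1, so it converges to 1 in $L^1(p^{\otimes m})$. This proves (ii).

Now suppose that some constraints are not tight, and consider the target with those constraints removed. For this target, (i) and the law of large numbers on each half give $d^{-1}\sum_ih_j(X_{0,i})\to\mathbb E_p[h_j]>0$ in probability for each removed $j$. Restoring these constraints thus conditions on an event whose probability tends to 1, and their slacks tend to infinity.

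It remains to treat the exception in (A1), where we may assume $h_1\le1$ and $\mathbb E_p[h_1]=0$. Feige (2006, Theorem 1) shows that a sum of $n$ independent nonnegative variables of mean 1 is less than $n+\delta$ with probability at least $\min\{\delta/(1+\delta),1/13\}$. Apply this to $d-1$ copies of $1-h_1(X)$, choosing $\delta>0$ with $\mathbb P(h_1(X)\ge\delta)>0$. We obtain $\mathbb P(S_d\ge0)\ge c$, which gives (i). For nondegenerate iid summands, $\sup_y\mathbb P(|S_n-y|\le M)\to0$ for every $M$. Together with (3.1), this gives (ii). □

We shall repeatedly use (i) to transfer convergence in probability from independent components to each half of $\mathbf X_0$.

**Lemma 3.2** *For $0\le j\le k$,*

$$W^d_{0,j}-\sigma\sum_{i=1}^dh_j'(X_{0,i})Z_{0,i}\xrightarrow{p}-\frac{l^2}2(\Gamma\boldsymbol\theta)_j.$$

**Proof.** Let $r=\sqrt p$. Take independent $X\sim p$ and $Z\sim N(0,1)$, and put $Y=X+\sigma Z$. Call a closed interval $J$ *good* if $0<\max_Jr\le2\min_Jr$, and *bad* otherwise. Let $G$ be the event that the interval between $X$ and $Y$ is good.

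If $J$ is bad and $x\in J$, then $r(x)\le2\int_J|r'|$, so $p(x)\le4|J|\int_J(r')^2$. By Fubini's theorem,

$$\mathbb P(G^c)\le4\sigma^2\,\mathbb E\Big[Z^2\int r'(y)^2\,1_{\{y\text{ lies in a bad interval of length }\sigma|Z|\}}\,dy\Big].$$

The indicator tends to zero for $y\in O$, and $r'=0$ almost everywhere outside $O$. Thus $\mathbb P(G^c)=o(\sigma^2)$.

For $u\in\{g,h_0,\dots,h_k\}$, let $\eta(u)=u(Y)-u(X)$ on $G$ and $\eta(u)=0$ otherwise. Then

$$\frac{r(X)\eta(u)}\sigma=Z\int_0^1\frac{1_G\,r(X)}{r(X+s\sigma Z)}\,(ru')(X+s\sigma Z)\,ds.$$

The fraction inside the integral is at most 2 and tends to 1. Also $ru'$, extended by zero, lies in $L^2(\mathbb R)$, where translation is continuous. Hence $\eta(u)/\sigma\to u'(X)Z$ in $L^2$.

Interchanging $X$ and $Y$ gives $\mathbb E[\eta(u)]=-\mathbb E[e^{\eta(g)}\eta(u)]$. Since $|\eta(g)|\le\log4$, it follows that

$$\mathbb E[\eta(u)]=\tfrac12\mathbb E[(1-e^{\eta(g)})\eta(u)]=-\tfrac12\sigma^2\mathbb E_p[u'g']+o(\sigma^2).$$

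Now take $n\sim d/2$ independent copies of $(X,Z)$. With probability tending to 1, all their intervals are good. By Chebyshev's inequality, the sum of the variables $\eta(h_j)-\sigma h_j'(X)Z$ converges in probability to $-l^2(\Gamma\boldsymbol\theta)_j/4$. Apply Lemma 3.1(i) to each half of $\mathbf X_0$ and add. □

Let $\mathbf B_0\sim\rho$, and independently let $\mathbf W_0,\mathbf W_1,\dots$ be iid $N(-l^2\Gamma\boldsymbol\theta/2,\,l^2\Gamma)$. Set $\mathbf B_{t+1}=\mathbf B_t+\bar{\mathbf W}_t$ with probability $\alpha(\mathbf B_t,\mathbf W_t)$, and $\mathbf B_{t+1}=\mathbf B_t$ otherwise. Write $(\mathbf B,\mathbf W)$ for a copy of $(\mathbf B_0,\mathbf W_0)$.

**Theorem 3.3** *For every $N$, $(\mathbf B_t^d,\mathbf W^d_t)_{t\le N}\Rightarrow(\mathbf B_t,\mathbf W_t)_{t\le N}$. The chain $(\mathbf B_t)$ is stationary and ergodic.*

**Proof.** Lemma 3.2 holds at every time $t$, by stationarity. Given the past, its linear terms are centred normal with covariances $l^2d^{-1}\sum_ih_j'(X_{t,i})h_{j'}'(X_{t,i})$. These converge in probability to $l^2\Gamma_{jj'}$, by Lemma 3.1(i) and the law of large numbers. Successive conditioning in the characteristic function now shows that $\mathbf B_0^d$, the $\mathbf W_t^d$, and the uniform variables deciding acceptance converge jointly to independent limits.

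By (A3), the binding coordinates of $\bar{\mathbf W}_t$ have a strictly positive joint density. So the updating map is almost surely continuous at the limit, which proves the convergence. Stationarity passes to the limit. On the binding coordinates, the transition kernel dominates a kernel with a strictly positive density on the orthant. The chain is therefore irreducible, and hence ergodic. □

Fix $m\ge1$. We regard functions on $\mathbb R^m$ as functions of the first $m$ components.

**Lemma 3.4** *Let $u\in L^1(p^{\otimes m})$. Let $F$ be bounded, measurable and almost surely continuous at $(\mathbf B,\mathbf W)$, and put $\bar F=\mathbb E[F(\mathbf B,\mathbf W)]$. For each $T>0$,*

$$\mathbb E\Big|\frac1d\sum_{t<[dT]}u(\mathbf X_t)\{F(\mathbf B_t^d,\mathbf W_t^d)-\bar F\}\Big|\to0.$$

**Proof.** By Lemma 3.1(i) and approximation in $L^1$, we may take $u$ bounded and Lipschitz. Divide time into blocks of length $N$. Replacing $u(\mathbf X_t)$ by its value at the start of the block costs $O(N\sigma)$. By stationarity and Theorem 3.3, the upper limit is at most

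$$T\|u\|_\infty\,\mathbb E\Big|\frac1N\sum_{t<N}F(\mathbf B_t,\mathbf W_t)-\bar F\Big|.$$

Each summand is a bounded function of $\mathbf B_t$ plus a bounded martingale difference. By the ergodic theorem, the bound tends to zero as $N\to\infty$. □

### 3.2 Individual components

Let $\mathbf U_t^d=(X_{[dt],1},\dots,X_{[dt],m})$.

**Theorem 3.5** *Assume (A1)–(A3). Then $a_d(l)\to a(l)$, where*

$$a(l)=e^{-l^2I/8}\;\mathbb E\Big[\exp\Big(-\frac l2\sum_{j=0}^k\theta_j|\xi_j|\Big)\Big].\tag{3.3}$$

*Moreover $\mathbf U^d\Rightarrow\mathbf U$ in the Skorokhod topology. The components of $\mathbf U$ are independent and stationary with marginal density $p$, and each satisfies*

$$dU_t=s(l)^{1/2}\,d\beta_t+\frac{s(l)}2\,g'(U_t)\,dt,\qquad s(l)=l^2a(l),\tag{3.4}$$

*with $\beta$ a standard Brownian motion.*

The plan is to cut off moves that start or finish with a slack of order $\epsilon$. The remaining moves have a Lipschitz weight, so their drift can be found by integration by parts and then averaged. Reversibility shows that the discarded moves contribute little.

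Let $\psi_0$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty]$. For $\epsilon>0$ put $\psi(\mathbf b)=\prod_j\psi_0(b_j/\epsilon)$, and define

$$\begin{aligned}
\gamma(\mathbf b,\mathbf w)&=\psi(\mathbf b)\,\psi(\mathbf b+\bar{\mathbf w})\,(1\wedge e^{w_0}),\\
c_0(\mathbf b,\mathbf w)&=\gamma(\mathbf b,\mathbf w)\,1_{\{w_0<0\}},\\
c_j(\mathbf b,\mathbf w)&=\psi(\mathbf b)\,\partial_j\psi(\mathbf b+\bar{\mathbf w})\,(1\wedge e^{w_0})\qquad(1\le j\le k).
\end{aligned}$$

Thus $c_j=\partial\gamma/\partial w_j$ away from $w_0=0$. If $\Gamma_{00}=0$, so that $h_0'=0$ almost everywhere on $O$, set $c_0=\gamma/2$ instead. All these functions satisfy the conditions on $F$ in Lemma 3.4. Let $a_\epsilon=\mathbb E[\gamma(\mathbf B,\mathbf W)]$.

**Lemma 3.6** *We have $\mathbb E[\alpha(\mathbf B,\mathbf W)]=a(l)=\lim_{\epsilon\to0}a_\epsilon$. Also $\mathbb E[c_j(\mathbf B,\mathbf W)]=\theta_ja_\epsilon/2$ for $0\le j\le k$.*

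**Proof.** The law of $\mathbf W$ has density $\exp(-\boldsymbol\theta^T\mathbf w/2-l^2I/8)$ relative to that of $l\boldsymbol\xi$. Write $\rho(\mathbf b)$ for the density of the binding coordinates, the others being held at infinity. For bounded $\Psi$,

$$\begin{aligned}
&\mathbb E[\Psi(\mathbf B,\mathbf B+\bar{\mathbf W},\mathbf W)\,\alpha(\mathbf B,\mathbf W)]\\
&\qquad=e^{-l^2I/8}\,\mathbb E\Big[e^{-l|\xi_0|/2}\int\Psi(\mathbf b,\mathbf b+l\bar{\boldsymbol\xi},l\boldsymbol\xi)\sqrt{\rho(\mathbf b)\rho(\mathbf b+l\bar{\boldsymbol\xi})}\,d\mathbf b\Big].
\end{aligned}$$

For $\Psi=1$ the integral equals $\prod_{j\ge1}e^{-l\theta_j|\xi_j|/2}$, which gives (3.3). Bounded convergence gives $a_\epsilon\to a(l)$.

The right side is unchanged when $\Psi(\mathbf b,\mathbf b',\mathbf w)$ is replaced by $\Psi(\mathbf b',\mathbf b,-\mathbf w)$. This symmetry gives $\mathbb E[c_0]=a_\epsilon/2$. For binding $j$ it gives

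$$2\,\mathbb E[c_j]=\mathbb E\Big[\frac{\partial\gamma}{\partial b_j}(\mathbf B,\mathbf W)\Big]=\theta_ja_\epsilon,$$

where the last step is integration by parts against $\theta_je^{-\theta_jb_j}$. For the other $j\ge1$, both $c_j(\mathbf B,\mathbf W)$ and $\theta_j$ vanish. □

**Lemma 3.7** *If $A(\mathbf x,\mathbf y)=-A(\mathbf y,\mathbf x)$ and $q\in\{2,4\}$, then, for a universal constant $C$,*

$$\mathbb E\Big|\sum_{t<n}A(\mathbf X_t,\mathbf X_{t+1})\Big|^q\le Cn^{q/2}\,\mathbb E|A(\mathbf X_0,\mathbf X_1)|^q.$$

**Proof.** Let $\bar A(\mathbf x)=\mathbb E[A(\mathbf x,\mathbf X_1)\mid\mathbf X_0=\mathbf x]$. Twice the sum equals

$$\sum_{t<n}\{A(\mathbf X_t,\mathbf X_{t+1})-\bar A(\mathbf X_t)\}-\sum_{t<n}\{A(\mathbf X_{t+1},\mathbf X_t)-\bar A(\mathbf X_{t+1})\}+\bar A(\mathbf X_0)-\bar A(\mathbf X_n).$$

The first sum is a martingale, and the second has the same law by reversibility. Apply the inequalities of Burkholder and Minkowski. □

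**Lemma 3.8** *Let $V\in C_c^\infty(O^m)$, with partial derivatives $V_i$ and $V_{ii}$, and put*

$$\Xi_t=l^2\sum_{i=1}^m\Big\{\frac12V_{ii}(\mathbf X_t)\gamma(\mathbf B^d_t,\mathbf W^d_t)+V_i(\mathbf X_t)\sum_{j=0}^kh_j'(X_{t,i})c_j(\mathbf B^d_t,\mathbf W^d_t)\Big\}.$$

*For fixed $\epsilon$, as $d\to\infty$,*

$$\mathbb E\big[d\{V(\mathbf Y_0)-V(\mathbf X_0)\}\gamma(\mathbf B^d_0,\mathbf W^d_0)-\Xi_0\,\big|\,\mathbf X_0\big]\to0\quad\text{in }L^1.$$

**Proof.** We omit the time index. Choose $\zeta\in C_c^\infty(O)$ equal to 1 near every coordinate projection of the support of $V$. Put $Q_i(\mathbf x,\mathbf y)=\frac12\{V_i(\mathbf x)+V_i(\mathbf y)\}\zeta(y_i)$. With $\delta=\sum_{i\le m}|y_i-x_i|$, Taylor's theorem gives the uniform estimates

$$V(\mathbf y)-V(\mathbf x)=\sum_{i\le m}(y_i-x_i)Q_i+O(\delta^3),\qquad \frac{\partial Q_i}{\partial y_i}=\frac12V_{ii}(\mathbf x)+O(\delta).$$

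Fix $\mathbf X$ and all components of $\mathbf Y$ except $Y_i$. If one of those components lies outside $O$, then $\gamma$ and all the $c_j$ vanish. Otherwise $\gamma$ is locally absolutely continuous in $Y_i\in O$, with derivative $\sum_jc_jh_j'(Y_i)$ almost everywhere. The corner at $w_0=0$ causes no difficulty, because $h_0'=0$ almost everywhere on each level set of $h_0$. Gaussian integration by parts therefore yields

$$d\,\mathbb E[(Y_i-X_i)Q_i\gamma\mid\mathbf X]=l^2\,\mathbb E\Big[\gamma\frac{\partial Q_i}{\partial y_i}+\frac{V_i(\mathbf X)+V_i(\mathbf Y)}2\sum_{j=0}^kc_j\,(\zeta h_j')(Y_i)\,\Big|\,\mathbf X\Big].$$

Now $\zeta h_j'\in L^2(\mathbb R)$, and the density of $X_i$ is bounded uniformly in $d$. So $(\zeta h_j')(Y_i)-(\zeta h_j')(X_i)\to0$ in $L^2$. Also $V_i(\mathbf Y)-V_i(\mathbf X)\to0$ in $L^2$, the $c_j$ are bounded, and the Taylor remainders contribute $O(\sigma)$. The lemma follows. □

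**Proof of Theorem 3.5.** Theorem 3.3 and Lemma 3.6 give $a_d(l)\to a(l)$.

Lemma 3.7 with $A=y_i-x_i$ gives $\mathbb E|X_{n,i}-X_{0,i}|^4\le C(n/d)^2$. By stationarity and Kolmogorov's criterion, the linear interpolations of $\mathbf U^d$ are tight. On bounded time intervals their uniform distance from $\mathbf U^d$ tends to zero in probability. Let $\mathbf U$ be a subsequential limit. It is continuous and stationary, with marginals $p^{\otimes m}$.

Take $V\in C_c^\infty(O^m)$ and put $\mathcal GV=\frac12\sum_i\{V_{ii}+g'(x_i)V_i\}$. Write $V(\mathbf y)-V(\mathbf x)=A_1+A_2$, where

$$A_1(\mathbf x,\mathbf y)=\{V(\mathbf y)-V(\mathbf x)\}\,\psi(\mathbf B(\mathbf x))\,\psi(\mathbf B(\mathbf y)).$$

Both $A_1$ and $A_2$ are antisymmetric. By Cauchy–Schwarz and stationarity,

$$\mathbb E[A_2(\mathbf X_0,\mathbf X_1)^2]\le C\sigma^2\,\mathbb P\big(\min_jB^d_{0,j}\le2\epsilon\big)^{1/2}.$$

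Lemmas 3.1 and 3.7 show that the sum of $A_2$ over $O(d)$ steps has $L^2$ norm at most $C\epsilon^{1/4}+o(1)$, with $C$ independent of $\epsilon$.

By Lemma 3.8, the conditional mean of $A_1(\mathbf X_t,\mathbf X_{t+1})$ given the past equals that of $\Xi_t/d$, up to $o(1/d)$ in $L^1$. By Lemmas 3.4 and 3.6 and the identity $\sum_j\theta_jh_j'=g'$, we may replace $\Xi_t$ by $l^2a_\epsilon\mathcal GV(\mathbf X_t)$ in time averages. Let $T_1<T_2$, and let $\Lambda$ be a bounded continuous function of finitely many values of the path up to time $T_1$. We have shown that

$$\limsup_{d\to\infty}\Big|\mathbb E\Big[\Lambda(\mathbf U^d)\Big\{V(\mathbf U^d_{T_2})-V(\mathbf U^d_{T_1})-l^2a_\epsilon\int_{T_1}^{T_2}\mathcal GV(\mathbf U_t^d)\,dt\Big\}\Big]\Big|\le C\epsilon^{1/4}.$$

We can approximate $\mathcal GV$ in $L^1(p^{\otimes m})$ by bounded continuous functions, and Lemma 3.1(i) makes the error uniform in $d$. So the same bound holds for $\mathbf U$. Letting $\epsilon\to0$ shows that $\mathbf U$ solves the martingale problem for $s(l)\mathcal G$ on $C_c^\infty(O^m)$. Its components therefore satisfy (3.4), driven by independent Brownian motions, until the exit time $\tau$ from $O^m$.

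It remains to show that $\tau=\infty$ and that the law of $\mathbf U$ is determined. Condition on $\mathbf U_0$. On the interval of $O$ containing $U_{0,i}$, let $F_i$ be a primitive of $1/p$. At a finite endpoint $x_*$ of this interval, (A2) and Cauchy–Schwarz give $p(x)\le C|x-x_*|$, so $F_i$ diverges there. Since $F_i'$ is locally absolutely continuous, Itô's formula applies. It shows that the processes $M_i=F_i(U_{\cdot,i})$ are orthogonal continuous local martingales on $[0,\tau)$, with

$$d\langle M_i\rangle_t=s(l)\,p(U_{t,i})^{-2}dt.$$

A continuous local martingale cannot converge to $+\infty$ or to $-\infty$. Hence $\tau=\infty$.

By Knight's theorem (Karatzas and Shreve, 1991, Theorem 3.4.13), $M_i=\tilde\beta_i(\langle M_i\rangle)$ for independent Brownian motions $\tilde\beta_i$ started at $F_i(U_{0,i})$. The identity

$$s(l)\,t=\int_0^{\langle M_i\rangle_t}p\big(F_i^{-1}(\tilde\beta_i(u))\big)^2du$$

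determines $\langle M_i\rangle$ from $\tilde\beta_i$. So the law of $\mathbf U$ is unique and its components are independent. □

## 4 Optimal scaling

### 4.1 Main results

The change of measure in Lemma 3.6 also gives $a(l)=\mathbb E[\prod_{j=0}^k(1\wedge e^{\theta_jW_j})]$. Each binding constraint thus acts, on average, as a separate Metropolis test. Products of this form arise for delayed-acceptance algorithms; see Sherlock *et al.* (2021).

The function $H(x)=x\phi(x)/\Phi(-x)$ is strictly increasing on $(0,\infty)$. Let $t_0\approx1.191$ solve $H(t_0)=2$. Throughout, 0.234 stands for $2\Phi(-t_0)$.

**Theorem 4.1** *Assume (A1)–(A3). The speed $s$ has a unique maximiser $\hat l$, and*

$$\hat l\sqrt I\le2t_0\approx2.38,\qquad a(\hat l)\le0.234.$$

*We have $a(\hat l)=0.234$ if and only if every $\theta_jh_j'$, $0\le j\le k$, is a nonnegative multiple of $g'$ in $L^2(p)$. In that case $a(l)=2\Phi(-l\sqrt I/2)$ for all $l$.*

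For example, (1.1) is optimal for the uniform law on $\{\sum_i|x_i|^q\le d\}$ for every $q>1/2$. By (A3), it is never optimal when two or more constraints bind.

For the next result, let

$$\omega(t)=t^2\phi(t)+t(1-t^2)\Phi(-t).$$

Then $\omega'(t)=t^2\Phi(-t)\{H(t)/t^2+1/t^2-3\}$. The expression in braces decreases from $\infty$ to $-2$, because $t^2/H(t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$. So $\omega$ increases up to a unique maximiser $t_1\approx0.859$ and then decreases.

**Theorem 4.2** *If in addition at most one constraint binds, then*

$$1.72\approx2t_1\le\hat l\sqrt I\le2t_0,\qquad \frac{s(2/\sqrt I)}{s(\hat l)}\ge\frac{\Phi(-1)}{t_0^2\,\Phi(-t_0)}>0.957.$$

*All three bounds are best possible.*

### 4.2 The acceptance rate

From now on put $t=l\sqrt I/2$ and $\hat t=\hat l\sqrt I/2$. Let

$$S=I^{-1/2}\sum_{j=0}^k\theta_j\xi_j\sim N(0,1),\qquad R=I^{-1/2}\sum_{j=0}^k\theta_j|\xi_j|\ge|S|.$$

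Then $a(l)=A(t):=e^{-t^2/2}\mathbb E[e^{-tR}]$, and $s(l)$ is proportional to $t^2A(t)$. We realise $\boldsymbol\xi$ as a linear function of a standard normal vector $\mathbf z$, so that $R$ is a seminorm of $\mathbf z$. The key fact is that $A$ is a mixture of classical acceptance curves.

**Lemma 4.3** *There is a random variable $D\ge1$ such that $A(t)=\mathbb E[2\Phi(-tD)]$ for all $t>0$. It is constant if and only if $R=|S|$ almost surely, and then $D=1$.*

**Proof.** We first show that $K(v)=\sqrt{1+v}\,\mathbb E[e^{-vR^2/2}]$ is nonincreasing on $[0,\infty)$. The seminorm $R$ is the maximum of the linear forms $I^{-1/2}\sum_j\pm\theta_j\xi_j$, one of which is $S$. Rotate $\mathbf z$ so that a form of largest norm is $\lambda z_1$, where $\lambda\ge1$. Then $R\ge\lambda|z_1|$ and $|\partial_1R|\le\lambda$. Gaussian integration by parts gives

$$\mathbb E[e^{-vR^2/2}]=\mathbb E[(z_1^2+vz_1R\,\partial_1R)\,e^{-vR^2/2}]\le(1+v)\,\mathbb E[R^2e^{-vR^2/2}].$$

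This says that $K'(v)\le0$.

Since $K(0)=1$, there is a random variable $M\in(0,\infty]$ with $\mathbb P(M>v)=K(v)$. The Laplace transform of a Brownian passage time gives

$$e^{-tR}=\int_0^\infty e^{-vR^2/2}\frac{t\,e^{-t^2/(2v)}}{\sqrt{2\pi v^3}}\,dv.$$

Taking expectations and substituting $x=t\sqrt{1+1/v}$, we obtain

$$A(t)=\mathbb E\int_0^M\frac{t\,e^{-t^2(1+1/v)/2}}{\sqrt{2\pi v^3(1+v)}}\,dv=\mathbb E\big[2\Phi\big(-t\sqrt{1+1/M}\big)\big].$$

Take $D=\sqrt{1+1/M}$. Since $K$ is continuous, $D$ is constant exactly when $K\equiv1$, that is, when $R$ has the law of $|S|$. As $R\ge|S|$, this means $R=|S|$ almost surely. □

**Proof of Theorem 4.1.** Cordero-Erausquin *et al.* (2004) prove that $y\mapsto\mathbb P(\mathbf z\in e^yP)$ is log-concave for every symmetric convex set $P$. Hence

$$\mathbb E[e^{-tR}]=\int_{\mathbb R}\mathbb P(R\le e^{y-\log t})\exp(y-e^y)\,dy$$

is a convolution of log-concave functions, and so is log-concave in $\log t$. Thus $t^2A(t)$ is strictly log-concave in $\log t$. It vanishes at 0 and at $\infty$, so it has a unique maximiser. For $D\ge1$, the function $t^2\Phi(-tD)$ is strictly decreasing when $t>t_0$. Therefore $\hat t\le t_0$.

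The next step is the concavity argument of Sherlock (2006), as used by Yang *et al.* (2020, Theorem 3.13). Define $L$ on $(0,1/2)$ by $L(\Phi(-x))=x\phi(x)$. Then $L'(\Phi(-x))=x^2-1$, so $L$ is strictly concave. Put $Q=\Phi(-\hat tD)$, and define $x_*$ by $\Phi(-x_*)=\mathbb E[Q]$. The first-order condition at $\hat t$ and Jensen's inequality give

$$2\Phi(-x_*)=\mathbb E[L(Q)]\le L(\mathbb E[Q])=x_*\phi(x_*).$$

So $x_*\ge t_0$, and $a(\hat l)=2\Phi(-x_*)\le0.234$, with equality exactly when $D$ is constant.

By Lemma 4.3, equality means $R=|S|$, that is, $\theta_j\xi_jS\ge0$ almost surely for every $j$. For centred jointly normal variables, this holds exactly when each $\theta_j\xi_j$ is a nonnegative multiple of $S$. Since $\Gamma$ is the Gram matrix of the $h_j'$, this is the stated condition. □

### 4.3 A single binding constraint

**Proof of Theorem 4.2.** Label the constraints so that $\theta_j=0$ for $j\ge2$. Then $R=\max(|S|,|T|)$, where $T=(\xi_0-\theta_1\xi_1)/\sqrt I$. We claim that

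$$t^2A(t)/\omega(t)\quad\text{is nondecreasing in }t.\tag{4.1}$$

By approximation we may assume that $(S,T)$ is nondegenerate, and take $\mathbf z\in\mathbb R^2$. Let $F(u)$ be the area of $\{R\le1,\ |\mathbf z|\le u\}$. For $u\le1$ the condition $|S|\le1$ is automatic. If the strip $\{|T|\le1\}$ has half-width $b$, then

$$F(u)/u=2\int_{-b}^b(1-y^2/u^2)_+^{1/2}\,dy\qquad(0<u\le1).$$

It follows that $F(u)/(u\wedge1)$ is nondecreasing on $(0,\infty)$. Next,

$$\mathbb P(R\le x)=\frac{x^4}{2\pi}\int_0^\infty F(u)\,u\,e^{-x^2u^2/2}\,du.$$

Replacing $F(u)$ by $u\wedge1$ turns the right side into a constant multiple of $J(x)=x(2\Phi(x)-1)$. The densities proportional to $(u\wedge1)ue^{-x^2u^2/2}$ decrease stochastically in $x$. Hence $\mathbb P(R\le x)/J(x)$ is nonincreasing.

Similarly, the densities proportional to $J(x)e^{-tx}$ decrease stochastically in $t$. So the ratio of

$$\mathbb E[e^{-tR}]=t\int_0^\infty\mathbb P(R\le x)e^{-tx}dx\qquad\text{to}\qquad t\int_0^\infty J(x)e^{-tx}dx=\frac{2e^{t^2/2}\omega(t)}{t^2}$$

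is nondecreasing. This proves (4.1). In particular $t^2A(t)$ is strictly increasing on $(0,t_1)$, so $\hat t\ge t_1$.

The choice $l=2/\sqrt I$ corresponds to $t=1$. If $\hat t\le1$, then (4.1) gives

$$\frac{A(1)}{\hat t^2A(\hat t)}\ge\frac{\omega(1)}{\omega(t_1)}>0.97,$$

which is stronger than required. If $\hat t>1$, the monotonicity of $H$ gives $\Phi(-\hat tD)/\Phi(-D)\le\Phi(-\hat t)/\Phi(-1)$ for $D\ge1$. By Lemma 4.3,

$$\frac{A(1)}{\hat t^2A(\hat t)}\ge\frac{\Phi(-1)}{\hat t^2\Phi(-\hat t)}\ge\frac{\Phi(-1)}{t_0^2\Phi(-t_0)}.$$

The uniform law on the ball attains this bound and has $\hat t=t_0$. Theorem 5.2 below shows that $t_1$ is approached. □

## 5 The spherical constraint

We now take $k=1$ and $h_1(x)=(1-x^2)/2$, and write $\theta=\theta_1$.

**Theorem 5.1** *Suppose that $\int_{-1}^1f>0$ and that $\int f(x)e^{-\epsilon x^2}dx<\infty$ for all $\epsilon>0$. Then (A1) holds with $p(x)\propto f(x)e^{-\theta x^2/2}$. Here $\theta=0$ if $\int x^2f\le\int f<\infty$, and otherwise $\theta>0$ is the unique solution of $\mathbb E_p[X^2]=1$.*

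*(a) If $\sqrt p\in H^1(\mathbb R)$, then Theorems 3.5, 4.1 and 4.2 apply. The optimal acceptance rate is 0.234 if $\theta=0$, or if $f(x)\propto e^{-cx^2/2}$ with $0\le c<1$. In every other case it is strictly smaller.*

*(b) If $\sqrt p\notin H^1(\mathbb R)$, then $a_d(l)\to0$ for every $l>0$, and $\mathbf U^d$ converges to a process that is constant in time.*

**Proof.** The second moment of the tilted density is continuous and strictly decreasing in $\theta>0$. Its limit at infinity is less than 1. Its limit at zero is $\int x^2f/\int f$, or $\infty$ if $f$ is not integrable. This gives $\theta$. All moments of $p$ are finite if $\theta>0$, and $h_1$ is bounded above, so (A1) holds.

(a) Since $h_1'(x)=-x$, (A3) holds. If $\theta=0$, the equality condition of Theorem 4.1 is satisfied. If $\theta>0$, the condition says that $g'(x)=-\nu x$ on $O$ for some $\nu\ge\theta$. Continuity of $p$ then forces $O=\mathbb R$, and $\mathbb E_p[X^2]=1$ forces $\nu=1$. So the condition is equivalent to $f(x)\propto e^{-(1-\theta)x^2/2}$ with $0<\theta\le1$.

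(b) The proof of Lemma 3.1 used (A2) and (A3) only to show that $h_1(X)$ is nonlattice. Here $h_1(X)$ has a density, so the lemma still holds. Now

$$a_d(l)=\mathbb E\int\pi_d(\mathbf x)\wedge\pi_d(\mathbf x+\sigma\mathbf Z_0)\,d\mathbf x,$$

and passing to marginals can only increase this overlap. Let $r=\sqrt p$, with unitary Fourier transform $\hat r$. Lemma 3.1(i) gives

$$a_d(l)\le C\Big(\mathbb E\int r(x)r(x+\sigma Z)\,dx\Big)^{[d/2]}=C\Big(\int e^{-\sigma^2y^2/2}|\hat r(y)|^2dy\Big)^{[d/2]}.$$

Since $\int y^2|\hat r|^2=\infty$, Fatou's lemma gives $d\int(1-e^{-\sigma^2y^2/2})|\hat r|^2\to\infty$. Hence $a_d(l)\to0$. Lemma 3.7 and Cauchy–Schwarz now give $\mathbb E|X_{n,i}-X_{0,i}|^4\le C(n/d)^2a_d(l)^{1/2}$. This yields tightness and shows that the limit is constant in time. □

Part (a) includes the critical case $f=N(0,1)$. It also shows that the optimal rate is strictly below 0.234 for the $t_5$ and $N(0.5,1)$ densities, although their modes lie in $(-1,1)$. The departure from 0.234 can be as large as possible.

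**Theorem 5.2** *Let $f$ be the $N(\mu,1)$ density. As $\mu$ ranges over $[0,\infty)$, $a(\hat l)$ takes every value in $(0,0.234]$. As $\mu\to\infty$,*

$$\hat l\sqrt I\to2t_1,\qquad \sqrt\mu\;a(\hat l)\to2\phi(0)\,\omega(t_1)/t_1^2\approx0.27.$$

*Moreover, if $a_*\in(0,1)$ is fixed and $l_*$ solves $a(l_*)=a_*$, then $s(l_*)/s(\hat l)\to0$.*

**Proof.** Here $I=1+\theta$, $p$ is the $N(\mu/I,1/I)$ density, and $\theta(1+\theta)=\mu^2$. Also $\mathrm{Var}(\xi_1)=1$ and $\mathrm{Cov}(S,\xi_1)=I^{-1/2}$. Put $\nu=2\theta/\sqrt I\sim2\sqrt\mu$, so that $T=S-\nu\xi_1$.

Given $S$, the variable $T$ is normal with mean $(1-2\theta/I)S$ and variance $\nu^2(1-1/I)$. So $\nu$ times its conditional density is bounded, and converges pointwise to $\phi(0)$, as $\mu\to\infty$. By dominated convergence,

$$\nu\,t^2A(t)\to\phi(0)\,t^2e^{-t^2/2}\,\mathbb E\int_{\mathbb R}e^{-t\max(|S|,|y|)}dy=4\phi(0)\,\omega(t).\tag{5.1}$$

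The convergence is locally uniform on $(0,\infty)$, because $A$ is monotone. Since $\hat t\in[t_1,t_0]$, we obtain $\hat t\to t_1$ and the stated limit for $a(\hat l)$.

The function $A$ is jointly continuous in $(t,\mu)$, and the maximiser $\hat t\in[t_1,t_0]$ is unique. So $a(\hat l)$ is continuous in $\mu$. It equals 0.234 at $\mu=0$ and tends to zero, so it takes every intermediate value.

Finally, fix $0<\epsilon<t_1$. By (5.1), $A(\epsilon)\to0$, so $l_*\sqrt I/2<\epsilon$ for large $\mu$. Since $t^2A(t)$ increases on $(0,t_1)$,

$$\limsup_{\mu\to\infty}s(l_*)/s(\hat l)\le\omega(\epsilon)/\omega(t_1).$$

Let $\epsilon\to0$. □

As an illustration, numerical evaluation of (3.3) for $\mu=2$ gives an optimal acceptance rate of about 0.18. This agrees with the value 0.182 that Neal and Roberts (2008) found by simulation in dimension 50.

## 6 Summary

Under finitely many additive constraints, the components of a stationary RWM chain converge to independent Langevin diffusions for the tilted density. For the sphere, finite Fisher information of that density is necessary and sufficient for a nondegenerate limit at proposal variance $l^2/d$.

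The value 0.234 is a sharp upper bound on the optimal acceptance rate. When the spherical constraint binds, it is attained only by the uniform and centred Gaussian targets of Neal and Roberts (2008). No fixed acceptance rate is uniformly efficient, even among shifted Gaussians. With a single binding constraint, the proposal variance $4/(Id)$ always achieves at least 95.7% of the optimal speed.

Our results concern a stationary start and a fixed number of constraints. We have not treated the transient phase, or a number of constraints growing with $d$.
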